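\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wo}{\mathcal{W}_{\mathrm{oracle}}}
\newcommand{\Wb}{\mathcal{W}_{\mathrm{bias}}}
\newcommand{\Wv}{\mathcal{W}_{\mathrm{vanish}}}

\title{A Short Proof of the Convergence Bound for\\ Score-Mismatched Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion samplers are often run with scores that belong to a distribution other than the target. Liang, Ju, Liang and Shroff bounded the resulting KL error by the sum of an oracle term, an accumulated bias and a vanishing term. Their proof expands a tilting factor in an infinite Taylor series, estimates non-centered Gaussian moments of every order, and imports the score-matched case from a companion paper. We give a short, self-contained proof of the same theorem. The Gaussian log-Sobolev inequality bounds the error of each reverse step, and a single linearization of the score compares that bound with all three terms. The argument gives leading constant $1+o(1)$, does not use analyticity of the target, and shows that the vanishing term may be deleted. Its first step also recovers their dimension-explicit bound without the sixth-moment condition.
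\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model (DDPM) \cite{ho} produces a sample by undoing a Gaussian noising process one step at a time. Each step needs the score of a noisy version of the target. In many applications only a substitute is at hand. For example, a zero-shot conditional sampler such as DDNM \cite{ddnm} aims at a conditional distribution while using scores learned without the conditioning.

Liang, Ju, Liang and Shroff \cite{source} quantified the cost of this \emph{score mismatch}. Their main result, \cite[Theorem~1]{source}, bounds the KL error by an explicit sum $\Wo+\Wb+\Wv$. To prove it, they write the true reverse kernel as an exponential tilt of the sampling kernel and expand the exponent to infinite order. They then compare the expectations of its terms under three different laws. Both the oracle term and the exchange of series and expectation come from \cite{companion}.

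Short proofs are known for related bounds, but those bounds do not directly imply this theorem. The obstacle is its right-hand side. The term $\Wo$ contains a product of two different Hessians, and $\Wv$ contains three sums of either sign. Both involve derivatives of a log-density at a \emph{posterior mean}, rather than at a sample from that density. One must therefore bound these expressions from \emph{below}. In this paper, we show that one remainder estimate suffices for this.

\subsection{Our Contributions}

\textbf{A Short Proof at Full Strength:} We prove \cite[Theorem~1]{source} under its assumptions, for all of its noise schedules, and with its exact right-hand side (Theorem~\ref{thm:main}). The proof has four brief steps and one lemma. It uses no result of \cite{source,companion}. Beyond basic properties of KL divergence, it relies on two textbook facts: the Gaussian log-Sobolev inequality and Morrey's inequality.

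\textbf{One Linearization in Place of a Series:} The assumptions control derivatives at a sample and at its posterior mean, but not on the segment between them, where a Taylor remainder would be evaluated. We bridge the segment by passing to a high root of the density, whose derivatives are bounded everywhere (Lemma~\ref{lem:rem}). Only derivatives of order at most four are needed.

\textbf{By-Products:} The leading constant is $1+o(1)$, and the bound stays true without $\Wv$. The first step of the proof also gives the dimension-explicit result \cite[Theorem~2]{source} (Theorem~\ref{thm:dim}).

\subsection{Related Work}

\textbf{Information-Theoretic Analyses:} Splitting the error by the KL chain rule is standard; see, e.g., \cite{cll}. The closest predecessor in method is Reeves and Pfister \cite{rp}. They separate the error in the mean from the discretization error by orthogonality, and bound the latter by decrements of the minimum mean-square error. Conforti, Durmus and Gentiloni Silveri \cite{cds} control discretization through Fisher information. Fisher information is also used for a finite Gaussian chain in \cite[Appendix~J]{easier}, and the one-step error is characterized exactly in \cite[Appendix~E.5]{ccdr}. Our Step~1 and Theorem~\ref{thm:dim} are variants of these arguments, and we claim no novelty for them. For bounded data, \cite{akhtar} expands the one-step loss to second order. Our contribution is the comparison with $\Wo$ and $\Wv$.

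\textbf{Mismatched Scores:} Later work bounds the error of using an unconditional score under linear constraints by a conditional mutual information \cite{abc}, and treats mismatch on discrete state spaces \cite{huang}. We know of no proof of \cite[Theorem~1]{source} other than the original one.

\textbf{Moments of Scores:} The link between moments of scores and Sobolev norms of powers of a density is classical; see Lions and Toscani \cite{lt} and Bobkov \cite{bobkov}. The proof of Lemma~\ref{lem:rem} starts from that link.

\section{Problem Setup}

We use the model of \cite{source}. The training distribution plays no role in the proof, so we write $Q_t,q_t$ for the target quantities denoted there by $\tilde Q_t,\tilde q_t$.

\subsection{Background of DDPMs}

\textbf{Forward Process:} Given $\alpha_1,\dots,\alpha_T\in(0,1)$, put $\beta_t=1-\alpha_t$, $\sigma_t^2=\beta_t/\alpha_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Draw $X_0$ from the target $Q_0$ on $\R^d$, and let
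\[
X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,Z_t,
\]
where the $Z_t\sim\N(0,I_d)$ are independent of each other and of $X_0$. The law of $X_t$ is $Q_t$, and its density is $q_t$.

\textbf{Reverse Process:} Let $Q_{t-1|t}$ be the law of $X_{t-1}$ given $X_t$. Differentiating the Gaussian kernel gives Tweedie's formula \cite{efron} for its mean:
\[
m_t:=\E[X_{t-1}\mid X_t]=\alpha_t^{-1/2}\big(X_t+\beta_t\nabla\log q_t(X_t)\big).
\]

\subsection{Score-Mismatched DDPMs}

The sampler starts from $\N(0,I_d)$ at time $T$ and uses the kernels $\widehat P_{t-1|t}(\cdot\mid x)=\N(\widehat\mu_t(x),\sigma_t^2I_d)$. Its law at time $t$ is $\widehat P_t$. The map $\widehat\mu_t$ estimates an intended mean $\mu_t$, which may have any form. Below, both maps are evaluated at $X_t$. The \emph{score mismatch} is
\[
\Delta_t:=\frac{\sqrt{\alpha_t}}{\beta_t}\,(m_t-\mu_t).
\]

\textbf{Notations:} We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|U\|_\ell=(\E|U|^\ell)^{1/\ell}$. As in \cite{source}, the target is fixed and $T\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in $t$, but may depend on $d$, on the target and on the constants in the assumptions. The symbol $\tilde O$ also hides powers of $\log T$. Finally, $a\lesssim b$ means that $\limsup_T|a/b|$ is at most a universal constant.

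\section{DDPM under General Score Mismatch}

\subsection{Technical Assumptions}

The following are Assumptions 1--4 of \cite{source}.

\begin{assumption}[Finite Second Moment]\label{a:mom}
$\E|X_0|^2\le dM_2$ for a constant $M_2$.
\end{assumption}

\begin{assumption}[Posterior Mean Estimation]\label{a:est}
$\frac1T\sum_{t=1}^T\frac{\alpha_t}{\beta_t^2}\|\widehat\mu_t-\mu_t\|_2^2\le\eps^2$, with $\eps^2=\tilde O(T^{-2})$.
\end{assumption}

\begin{assumption}[Regular Derivatives]\label{a:reg}
For each partial derivative $\partial^{a}$ of order at least one, each $\ell\ge1$, and $1\le t\le T$,
\[
\|(\partial^a\log q_t)(X_t)\|_\ell=O(1),\qquad \|(\partial^a\log q_{t-1})(m_t)\|_\ell=O(1).
\]
\end{assumption}

\begin{assumption}[Bounded Mismatch]\label{a:mis}
$\E|\Delta_t|^\ell=O(\bar\alpha_t)$ for each $\ell\ge2$ and $1\le t\le T$.
\end{assumption}

Assumption~\ref{a:mom} gives $\E|X_t|^2\le d\max\{M_2,1\}$ for all $t$. Assumption~\ref{a:reg} presupposes that $q_{t-1}(m_t)>0$ almost surely. We do not assume that $q_0$ is positive everywhere.

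\subsection{Convergence Bound}

\begin{definition}[Noise Schedule]\label{def:sch}
A schedule is \emph{admissible} if $\max_t\beta_t\lesssim(\log T)/T$ and $\bar\alpha_T=o(1/T)$.
\end{definition}

These are the schedules of \cite[Definition~1]{source}. Since analytic densities are smooth, the next statement contains \cite[Theorem~1]{source}.

\begin{theorem}[DDPM under Score Mismatch]\label{thm:main}
Let $Q_0$ have a smooth density, let Assumptions \ref{a:mom}--\ref{a:mis} hold, and let the schedule be admissible. Then
\[
\KL{Q_0}{\widehat P_0}\le(1+o(1))\,(\Wo+\Wb+\Wv),
\]
where
\begin{align*}
\Wo&=\sum_{t=1}^T\frac{\beta_t^2}{2\alpha_t}\,\E\,\Tr\big(\nabla^2\log q_{t-1}(m_t)\,\nabla^2\log q_t(X_t)\big)+(\log T)\eps^2,\\
\Wb&=\sum_{t=1}^T\beta_t\|\Delta_t\|_2^2,\\
\Wv&=\sum_{t=1}^T\frac{\beta_t}{\sqrt{\alpha_t}}\,\E\big[\big(\nabla\log q_{t-1}(m_t)-\sqrt{\alpha_t}\,\nabla\log q_t(X_t)\big)\cdot\Delta_t\big]\\
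&\quad-\sum_{t=1}^T\frac{\beta_t^2}{2\alpha_t}\,\E\big[\Delta_t^{\top}\nabla^2\log q_{t-1}(m_t)\,\Delta_t\big]\\
&\quad+\sum_{t=1}^T\frac{\beta_t^2}{3!\,\alpha_t^{3/2}}\,\E\Big[3\sum_{i}\partial^3_{iii}\log q_{t-1}(m_t)\,\Delta_t^i+\sum_{i\ne j}\partial^3_{iij}\log q_{t-1}(m_t)\,\Delta_t^j\Big]\\
&\quad+\max_{t}\|\Delta_t\|_2\,(\log T)\eps .
\end{align*}
The inequality also holds with $\Wv$ deleted, and then Assumption~\ref{a:mis} is not needed.
\end{theorem}

If $Q_0$ has no density and $\beta_1$ is held fixed, one can apply Theorem~\ref{thm:main} to the smooth target $Q_1$ and the steps $t\ge2$. In this early-stopped setting, the first step of the proof also gives an explicit bound.

\begin{theorem}[Explicit Dimensional Dependence]\label{thm:dim}
Let Assumptions \ref{a:mom} and \ref{a:est} hold, with $T\ge2$ and $\bar\alpha_T\le\frac12$. Put $\delta=\beta_1$ and $h=\max_{t\ge2}\sigma_t^2$. Then
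\[
\KL{Q_1}{\widehat P_1}\le\sum_{t=2}^T\beta_t\|\Delta_t\|_2^2+\frac{dh(1+Th)}{2\delta}+Th\,\eps^2+\frac{d(M_2+1)}2\,\bar\alpha_T .
\]
\end{theorem}

Appendix~\ref{app:dim} proves this and deduces \cite[Theorem~2]{source} from it.

\section{Proof Sketch of Theorem~\ref{thm:main}}

We compare both sides of the theorem with $D+\Wb$, where
\begin{equation}\label{eq:D}
D:=\frac12\sum_{t=1}^T\sigma_t^2\|V_t\|_2^2,\qquad
V_t:=\nabla\log q_{t-1}(X_{t-1})-\sqrt{\alpha_t}\,\nabla\log q_t(X_t).
\end{equation}
Thus $V_t$ is the change in the score over one step. The complete proof is in Appendices \ref{app:main} and \ref{app:lem}.

\textbf{Step 1: Bounding the total error.} The chain rule and the log-Sobolev inequality give $\KL{Q_0}{\widehat P_0}\le D+\Wb+o(1/T)$.

\textbf{Step 2: Bounding $D$ from below.} Correlating $V_t$ with the noise $Z_t$ shows that $\|V_t\|_2$ is at least of order $\sigma_t$. This lets $D$ absorb the lower-order errors.

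\textbf{Step 3: Identifying $\Wo$.} Linearizing $\nabla\log q_{t-1}$ at $m_t$ leaves a remainder of order $\sigma_t^2$ (Lemma~\ref{lem:rem}). Substituting the linearization into one factor of $V_t\cdot V_t$ turns $D$ into the sum in $\Wo$.

\textbf{Step 4: Bounding $\Wv$.} Up to sign, the score difference in $\Wv$ is the conditional mean of the same remainder. It follows that the signed sums in $\Wv$ are $o(D+\Wb)$.

\section{Conclusion}

The convergence theorem for score-mismatched DDPMs follows from one entropy inequality and one linearization of the score. The proof also explains the form of the bound: the oracle term measures the accumulated score increments, and the signed terms are negligible next to the other two. As in \cite{source}, Theorem~\ref{thm:main} is asymptotic in $T$ for a fixed target. How large $T$ must be in terms of $d$ is left open here.

\begin{thebibliography}{99}

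\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem{ddnm} Y.~Wang, J.~Yu, and J.~Zhang. Zero-shot image restoration using denoising diffusion null-space model. In \emph{ICLR}, 2023.

\bibitem{source} Y.~Liang, P.~Ju, Y.~Liang, and N.~Shroff. Theory on score-mismatched diffusion models and zero-shot conditional samplers. arXiv:2410.13746, 2024.

\bibitem{companion} Y.~Liang, P.~Ju, Y.~Liang, and N.~Shroff. Non-asymptotic convergence of discrete-time diffusion models: New approach and improved rate. arXiv:2402.13901, 2024. Later retitled \emph{Broadening target distributions for accelerated diffusion models via a novel analysis approach}.

\bibitem{cll} H.~Chen, H.~Lee, and J.~Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. In \emph{ICML}, 2023.

\bibitem{rp} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

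\bibitem{cds} G.~Conforti, A.~Durmus, and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

\bibitem{easier} \emph{Learning a distribution can be exponentially easier than learning its score}. arXiv:2612.27425, 2026.

\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

\bibitem{akhtar} M.~S. Akhtar, A.~El Gadarri, V.~F. Farias, and A.~D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

\bibitem{abc} A.~Aghapour, E.~Bayraktar, and A.~Cohen. Conditional diffusion under linear constraints: Langevin mixing and information-theoretic guarantees. arXiv:2605.05387, 2026.

\bibitem{huang} R.~Huang, Y.~Liang, Y.~Liang, N.~Shroff, and L.~Lai. Score mismatch and set-constrained sampling in zero-shot conditional discrete diffusion. arXiv:2610.21061, 2026.

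\bibitem{lt} P.-L. Lions and G.~Toscani. A strengthened central limit theorem for smooth densities. \emph{Journal of Functional Analysis}, 129:148--167, 1995.

\bibitem{bobkov} S.~G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200, 2024.

\bibitem{efron} B.~Efron. Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 106:1602--1614, 2011.

\bibitem{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083, 1975.

\bibitem{af} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}. Academic Press, second edition, 2003.

\bibitem{blachman} N.~M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Transactions on Information Theory}, 11:267--271, 1965.

\bibitem{dps} A.~Dytso, H.~V. Poor, and S.~Shamai. Conditional mean estimation in Gaussian noise: A meta derivative identity with applications. \emph{IEEE Transactions on Information Theory}, 69, 2023.

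\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Standard Inequalities}

\textbf{Gaussian Log-Sobolev Inequality \cite{gross}:} If $\gamma$ is the density of $\N(\nu,\sigma^2I_d)$ and $\rho$ is a smooth probability density, then
\[
\KL{\rho}{\gamma}\le\frac{\sigma^2}{2}\int_{\{\rho>0\}}\Big|\nabla\log\frac\rho\gamma\Big|^2\rho .
\]

\textbf{Morrey's Inequality \cite[Theorem~4.12]{af}:} Let $W^{4,k}(\R^d)$ be the Sobolev space of functions whose weak derivatives of orders $0,\dots,4$ lie in $L^k(\R^d)$. If $k>d$, each $u\in W^{4,k}(\R^d)$ agrees almost everywhere with a $C^3$ function whose derivatives of orders $0,\dots,3$ are bounded by $C_{d,k}\|u\|_{W^{4,k}}$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

When a single step $t$ is under discussion, we drop the subscript from $\sigma_t,Z_t,m_t,\mu_t,\widehat\mu_t,V_t$. Set
\[
X=X_{t-1},\qquad Y=X_t/\sqrt{\alpha_t}=X+\sigma Z,
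\]
and let $f$ and $g$ be the log-densities of $X$ and $Y$. By scaling,
\[
\nabla g(Y)=\sqrt{\alpha_t}\,\nabla\log q_t(X_t),\qquad \nabla^2g(Y)=\alpha_t\nabla^2\log q_t(X_t).
\]
Hence $V=\nabla f(X)-\nabla g(Y)$ in \eqref{eq:D}, and Tweedie's formula reads $m=Y+\sigma^2\nabla g(Y)$. Define the remainder $R$ by
\begin{equation}\label{eq:lin}
\nabla f(X)=\nabla f(m)+A\xi+R,\qquad A:=\nabla^2f(m),\quad \xi:=X-m .
\end{equation}

\begin{lemma}\label{lem:rem}
For a smooth target density and an admissible schedule, Assumptions \ref{a:mom} and \ref{a:reg} imply $\|\nabla f(X)\|_2=O(1)$ and $\|R\|_2=O(\sigma^2)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

We also use two classical identities \cite{blachman,dps}:
\begin{equation}\label{eq:id}
\E[V\mid Y]=0,\qquad \E[V\xi^\top\mid Y]=\sigma^2\nabla^2g(Y).
\end{equation}
To check them, note that $e^g$ is the convolution of $q_{t-1}$ with a Gaussian, and that $\nabla q_{t-1}$ is integrable because $\|\nabla f(X)\|_2<\infty$. Placing the gradient on $q_{t-1}$ gives $\nabla g(y)=\E[\nabla f(X)\mid Y=y]$, which is the first identity. The conditional density of $X$ is proportional to $q_{t-1}(x)e^{-|x-y|^2/(2\sigma^2)}$. Differentiating in $y$ therefore gives $\sigma^2\nabla^2g(y)=\mathrm{Cov}(\nabla f(X),X\mid Y=y)$, which is the second.

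\subsection{Step 1: Bounding the total error}

Given $Y$, the gradient at $X$ of the log-ratio of $Q_{t-1|t}$ to $\widehat P_{t-1|t}$ is
\[
\nabla f(X)+\frac{Y-X}{\sigma^2}+\frac{X-\widehat\mu}{\sigma^2}=V+\frac{m-\widehat\mu}{\sigma^2}.
\]
Apply the log-Sobolev inequality conditionally on $Y$. The cross term vanishes by \eqref{eq:id}, so
\begin{align}
\E\,\KL{Q_{t-1|t}}{\widehat P_{t-1|t}}
&\le\frac{\sigma^2}2\|V\|_2^2+\frac{\|m-\widehat\mu\|_2^2}{2\sigma^2}\notag\\
&\le\frac{\sigma^2}2\|V\|_2^2+\beta_t\|\Delta_t\|_2^2+\frac{\|\mu-\widehat\mu\|_2^2}{\sigma^2}.\label{eq:step}
\end{align}
By Assumption~\ref{a:est}, the last terms sum to at most $T\eps^2\max_t\beta_t=o(1/T)$.

Next, $Q_T$ is a mixture of the laws $\N(\sqrt{\bar\alpha_T}X_0,(1-\bar\alpha_T)I_d)$. For $\bar\alpha_T\le\frac12$, convexity of KL divergence gives
\begin{equation}\label{eq:init}
\KL{Q_T}{\widehat P_T}\le\tfrac12\big(\bar\alpha_T\E|X_0|^2-d\bar\alpha_T-d\log(1-\bar\alpha_T)\big)\le\tfrac12d(M_2+1)\bar\alpha_T,
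\end{equation}
which is also $o(1/T)$. By data processing and the chain rule for the two reverse Markov chains,
\begin{equation}\label{eq:upper}
\KL{Q_0}{\widehat P_0}\le\KL{Q_T}{\widehat P_T}+\sum_{t=1}^T\E\,\KL{Q_{t-1|t}}{\widehat P_{t-1|t}}\le D+\Wb+o(1/T).
\end{equation}

\subsection{Step 2: Bounding $D$ from below}

The noise $Z$ is independent of $X$, and $\E[Z\mid Y]=-\sigma\nabla g(Y)$. Hence $\E[V\cdot Z]=\sigma\|\nabla g(Y)\|_2^2$. Integration by parts gives $\E[Y\cdot\nabla g(Y)]=-d$. Applying Cauchy--Schwarz to both identities,
\[
\sqrt d\,\|V\|_2\ge\sigma\|\nabla g(Y)\|_2^2\ge\sigma d^2/\|Y\|_2^2 .
\]
Since $\|Y\|_2=O(1)$, we have $\|V_t\|_2\ge c_0\sigma_t$ with $c_0>0$ independent of $t$ and $T$. Also $\sigma_t^2=\alpha_t^{-1}-1\ge\log(1/\alpha_t)$, so $\sum_t\sigma_t^2\ge\log(1/\bar\alpha_T)\ge\log T$ for large $T$. Therefore
\[
D\ge\frac{c_0^2}2\sum_t\sigma_t^4\ge\frac{c_0^2(\log T)^2}{2T}.
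\]
As $\beta_t\le\sigma_t^2=o(1)$, we conclude that
\begin{equation}\label{eq:small}
1/T=o(D),\qquad \sum_t\beta_t^3=o(D).
\end{equation}

\subsection{Step 3: Identifying $\Wo$}

Take conditional expectations in \eqref{eq:lin}, and then subtract the result from \eqref{eq:lin}. Since $\E[\xi\mid Y]=0$, this gives
\begin{equation}\label{eq:cond}
\nabla g(Y)-\nabla f(m)=\E[R\mid Y],\qquad V=A\xi+R-\E[R\mid Y].
\end{equation}
Take the inner product of the second equation with $V$. By \eqref{eq:id},
\[
\|V\|_2^2=\sigma^2\,\E\,\Tr\big(A\nabla^2g(Y)\big)+\E[V\cdot R].
\]
The last term is $O(\sigma)\|V\|_2^2$, because $\|R\|_2=O(\sigma^2)$ and $\|V\|_2\ge c_0\sigma$. Multiply by $\sigma_t^2/2$ and sum over $t$. Since $\sigma_t^4\alpha_t=\beta_t^2/\alpha_t$, the trace terms form exactly the sum in $\Wo$. Thus
\[
\Wo=(1+o(1))D+(\log T)\eps^2 .
\]
Together with \eqref{eq:upper} and \eqref{eq:small}, this proves
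\begin{equation}\label{eq:two}
\KL{Q_0}{\widehat P_0}\le(1+o(1))(\Wo+\Wb).
\end{equation}
Assumption~\ref{a:mis} has not been used so far.

\subsection{Step 4: Bounding $\Wv$}

In each of the three sums in $\Wv$, the $t$-th term is $O(\beta_t^2\|\Delta_t\|_2)$ by Cauchy--Schwarz:
\begin{itemize}
\item In the first, $\|\nabla f(m)-\nabla g(Y)\|_2\le\|R\|_2=O(\beta_t)$ by \eqref{eq:cond} and Lemma~\ref{lem:rem}.
\item In the second, $\|A\Delta_t\|_2\le\|A\|_4\|\Delta_t\|_4=O(1)$ by Assumptions \ref{a:reg} and \ref{a:mis}.
\item In the third, $\|\nabla^3f(m)\|_2=O(1)$ by Assumption~\ref{a:reg}.
\end{itemize}
By \eqref{eq:small} and Step~3, $\sum_t\beta_t^3=o(\Wo)$. Hence
\[
\sum_t\beta_t^2\|\Delta_t\|_2\le\Big(\sum_t\beta_t^3\Big)^{1/2}\Wb^{1/2}=o(\Wo+\Wb).
\]
The remaining term of $\Wv$ is nonnegative, so
\[
\Wo+\Wb+\Wv\ge(1-o(1))(\Wo+\Wb)>0
\]
for large $T$. Combining this with \eqref{eq:two} proves Theorem~\ref{thm:main}. \qed

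\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Let $J_t=\|\nabla\log q_t(X_t)\|_2^2$ for $t\ge1$. Write $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,\bar Z_t$, where $\bar Z_t$ is standard Gaussian and independent of $X_0$. Then $\nabla\log q_t(X_t)=-\E[\bar Z_t\mid X_t]/\sqrt{1-\bar\alpha_t}$, so $J_t\le d/\delta$.

The derivations of \eqref{eq:id} and \eqref{eq:step} need only a smooth $q_{t-1}$ and $J_{t-1}<\infty$, so both hold for $t\ge2$. By \eqref{eq:id}, $\|V_t\|_2^2=J_{t-1}-\alpha_tJ_t$. Therefore
\[
\sum_{t=2}^T\sigma_t^2\|V_t\|_2^2\le h\sum_{t=2}^T(J_{t-1}-J_t+\beta_tJ_t)\le\frac{dh(1+Th)}{\delta}.
\]
Now sum \eqref{eq:step} over $t\ge2$, add \eqref{eq:init}, and use Assumption~\ref{a:est}. \qed

\textbf{Recovering \cite[Theorem~2]{source}:} That result takes $\beta_1=\delta\ll1$ and $\beta_t=\kappa\min\{\delta(1+\kappa)^t,1\}$ for $t\ge2$, where $\kappa=c(\log T)/T$ and $1<c\asymp\log(1/\delta)$. Its hypotheses include $\|\Delta_t\|_4^2\lesssim\bar\alpha_t(1-\bar\alpha_t)^{-r}d^\gamma$ with $\gamma,r\ge1$. Its conclusion is
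\begin{multline*}
\KL{Q_1}{\widehat P_1}\lesssim d^\gamma\delta^{-r}\Big(1-\frac{2\log(1/\delta)\log T}{T}\Big)\\
+\max\big\{d^{(3+\gamma)/2}\delta^{-(r+2)/2},\,d^{1+\gamma}\delta^{-(r-1)}\big\}\frac{(\log T)^2}{T}+d^{\gamma/2}\delta^{-r/2}(\log T)\eps .
\end{multline*}
We bound the four terms of Theorem~\ref{thm:dim} in turn. The first is $\lesssim d^\gamma\delta^{-r}$, since $\sum_t\beta_t\bar\alpha_t\le\sum_t(\bar\alpha_{t-1}-\bar\alpha_t)\le1$. As $h\lesssim\kappa$ and $c^2\lesssim\delta^{-1/2}$, the second is $\lesssim d\delta^{-3/2}(\log T)^2/T$. The third is $O(\eps^2\log T)$, and $\eps\to0$. Finally, $\beta_t=\kappa$ for all but $o(T)$ indices, so $\bar\alpha_T\le T^{-c+o(1)}$ and the fourth is $o(1/T)$. The displayed bound follows, with no use of a sixth moment.

\section{Proof of Lemma~\ref{lem:rem}}\label{app:lem}

Let $k=4(d+1)$ and $u_t=q_t^{1/k}$, and write $u=u_{t-1}$.

\textbf{The root has bounded derivatives.} For $t\ge1$, each derivative of $u_t=\exp(k^{-1}\log q_t)$ is $u_t$ times a polynomial in derivatives of $\log q_t$. Since $u_t^k=q_t$, its norm in $L^k(\R^d)$ equals the norm of that polynomial in $L^k(Q_t)$. Assumption~\ref{a:reg} and H\"older's inequality thus give $\|u_t\|_{W^{4,k}}=O(1)$.

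This bound extends to $t=0$. As $T\to\infty$ we have $\alpha_1\to1$, so $q_1\to q_0$ in $L^1$. Then $u_1\to u_0$ in $L^k$, because $|u_1-u_0|^k\le|q_1-q_0|$, and weak compactness gives $u_0\in W^{4,k}$. By Morrey's inequality, $u$ is $C^3$ and its derivatives of orders $0,\dots,3$ are $O(1)$ uniformly on $\R^d$.

\textbf{The root is rarely small.} By H\"older's inequality and Assumption~\ref{a:mom},
\begin{equation}\label{eq:neg}
\E\,u(X)^{-4}=\int q_{t-1}^{d/(d+1)}\le\big(1+\E|X|^2\big)^{\frac d{d+1}}\Big(\int(1+|x|^2)^{-d}\,dx\Big)^{\frac1{d+1}}=O(1).
\end{equation}
Since $\nabla f=k\nabla u/u$ wherever $u>0$, this proves $\|\nabla f(X)\|_2=O(1)$.

\textbf{Taylor's theorem.} Given $Y$, consider the $C^2$ map on $\R^d$
\[
G(x)=k\nabla u(x)-u(x)\big[\nabla f(m)+A(x-m)\big].
\]
Where $u>0$, it equals $u(x)[\nabla f(x)-\nabla f(m)-A(x-m)]$. Hence, almost surely, $G$ and its first derivatives vanish at $m$, and $G(X)=u(X)R$. On the segment from $m$ to $X$, the second derivatives of $G$ are $O(H)$, where
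\[
H:=1+|\nabla f(m)|+|A|(1+|\xi|).
\]
Taylor's theorem gives $|R|\le O(1)\,u(X)^{-1}|\xi|^2H$.

Finally, $\xi=\sigma(\E[Z\mid Y]-Z)$ satisfies $\|\xi\|_\ell\le2\sigma\|Z\|_\ell$ for every $\ell\ge1$. With Assumption~\ref{a:reg}, this also gives $\|H\|_8=O(1)$. By H\"older's inequality and \eqref{eq:neg},
\[
\|R\|_2\le O(1)\,\|u(X)^{-1}\|_4\,\|\xi\|_{16}^2\,\|H\|_8=O(\sigma^2),
\]
as claimed. \qed

\end{document}
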